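\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rank-Free Identification Deadlines of Optimal Order\\
in Sparse Primal--Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the time after which an inactive coordinate is permanently
zero in the LASSO primal--dual flow and in its exact resolvent
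iteration. The dual trajectory approaches every Gap Safe sphere at a
universal rate. Hence the Gap Safe test alone yields a computable
deadline, from any initial state and for any design matrix. This
certificate can reach every coordinate with a strict dual margin,
including those excluded by the invariant-ball and rank conditions of
Saoud. For initial distance \(d\), margin \(\eta\), column norm \(M\),
and dual damping \(\gamma\), the flow identifies the coordinate by time
\(\pi d/\eta+(4/\gamma)(M^2d^2/\eta^2-1)_+\).
The resolvent needs at most one further step. Explicit examples show
that this deadline is within a factor \(20\) of the worst case for all
parameter values. As \(d/\eta\to\infty\), the worst-case coefficient of
\(M^2d^2/(\gamma\eta^2)\) for the flow lies between \(1/4\) and
\(2-\sqrt3<0.268\).
\end{abstract}

\noindent\textbf{AMS classification.}
Primary 90C25; Secondary 34A60, 47H05, 65K05.

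\section{Introduction}\label{sec:introduction}

The LASSO \cite{Tibshirani} selects features by penalizing a
least-squares fit with the \(\ell^1\) norm. When the fit is computed by
a dynamical system, one wants to know how long the system needs to
produce the zeros of the solution and keep them.

Given \(B\in\R^{m\times p}\) with columns \(B_i\), \(b\in\R^m\), and
\(\lambda,\gamma>0\), put
\[
g(x)=\lambda\norm x_1,\qquad
P(x)=g(x)+\frac1{2\gamma}\norm{Bx-b}^2 .
\]
The associated saddle flow for \(Z=(x,y)\) is
\begin{equation}\label{flow}
\dot x+\partial g(x)\ni-B^\top y,\qquad
\dot y=Bx-b-\gamma y,\qquad Z(0)=Z^0 .
\end{equation}
Its implicit Euler scheme with step \(s>0\) is the exact resolvent
iteration
\begin{equation}\label{resolvent}
\frac{x^{k+1}-x^k}{s}+\partial g(x^{k+1})\ni-B^\top y^{k+1},\qquad
\frac{y^{k+1}-y^k}{s}=Bx^{k+1}-b-\gamma y^{k+1}.
\end{equation}
All equilibria have the same dual component \(y_*\). We call
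\(\eta_i=\lambda-|B_i^\top y_*|\) the \emph{margin} of coordinate
\(i\). A \emph{deadline} is a time after which \(x_i\) is identically
zero.

The closest work is that of Saoud \cite{Saoud}. It shows that a finite
deadline exists when \(\eta_i>0\) and may fail to exist when
\(\eta_i=0\) \cite[Theorem~3.3 and Remark~2]{Saoud}. Its explicit
deadlines need further hypotheses. The main certificate
\cite[Theorem~5.3]{Saoud} encloses the trajectory in an invariant ball
centered at a point \((0,z)\). The initial state must lie within
distance \(\lambda/\norm{B_i}\) of that point. Moreover, the test fails
at every state when \(|B_i^\top b|\ge\gamma\lambda\)
\cite[Proposition~5.8]{Saoud}, which excludes \(20\) of the \(22\)
inactive coordinates in the measured-data experiment of that paper.
The eventual deadline of \cite[Theorem~4.8]{Saoud} requires the
unscreened columns to be independent, and it deteriorates with their
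least singular value.

The Gap Safe test of Ndiaye, Fercoq, Gramfort, and Salmon
\cite[Theorem~6]{Ndiaye} has none of these restrictions, but its
conclusion concerns optimizers and not trajectories. Identification
bounds for algorithms are usually derived from a convergence rate
\cite{Nutini,Sun,NFS}. For forward--backward splitting, Liang, Fadili,
and Peyr\'e bound the number of unidentified iterates by a quantity
that is inverse quadratic in the margin \cite{Liang}. For primal--dual
methods applied to constrained convex programs, including the proximal
point method, D\'iaz, Izquierdo Lehmann, Lu, and Yang obtain
nonasymptotic bounds without strict complementarity
\cite[Theorems~4.2 and~4.3]{Diaz}. Those bounds involve a
metric-subregularity modulus.

A deadline free of such a modulus needs control of the last dual
iterate. Monotonicity gives the order \(1/k\) for
\(\norm{y^k-y_*}^2\) only at the best or the averaged iterate. At the
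last iterate, the usual residual estimate gives the order
\(1/(s\sqrt k)\); see \cite[Theorem~2.1]{DavisYin} for the same
distinction in splitting methods. The resulting deadline has order
\(\eta_i^{-4}\) and blows up as \(s\downarrow0\).

We prove that, for every Gap Safe sphere with center \(z\) and radius
\(r\),
\[
\norm{y(t)-z}^2\le r^2+\frac{R^2}{1+\gamma t/3},
\]
where \(R\) is an explicit initial distance
(Theorem~\ref{thm:enclosure}). The same bound holds for
\eqref{resolvent} with \(t=ks\). It follows that every coordinate
passing the Gap Safe test has a computable deadline
(Theorem~\ref{thm:certificate}). This hypothesis is weaker than those
of the ball and gap certificates of \cite{Saoud}, and it can be met
exactly when \(\eta_i>0\) (Proposition~\ref{prop:complete}).

We then determine the worst-case identification time up to an absolute
factor (Theorem~\ref{thm:worst}). The upper bound involves neither
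\(\norm B\), nor the dimensions, nor an error-bound modulus. For small
margins, our upper and lower bounds for the flow differ asymptotically
by less than \(7.2\%\) (Corollary~\ref{cor:constant}).

The proofs use an exponential average of the primal trajectory, and
several ingredients are borrowed. Lan and Zhou read a dual variable as
a gradient at an averaged primal point \cite{LanZhou}. Attouch,
Bo\c t, and Nguyen pass from first-order to inertial dynamics by
averaging \cite{ABN}. Time-weighted energies go back to the
regularizing estimates for gradient flows \cite[Chapter~III]{Brezis},
and energies with memory to Dafermos \cite{Dafermos}. The passage from
a uniform dual margin to a permanent zero is the one used in
\cite{Saoud}.

Section~\ref{sec:preliminaries} fixes notation, and
Section~\ref{sec:lyapunov} proves the dual enclosure. The certificates
are in Section~\ref{sec:gap}. Sections~\ref{sec:worst}
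and~\ref{sec:constant} treat the worst-case time and its leading
constant. Section~\ref{sec:conclusions} states what remains open.

\section{Problem setting and preliminaries}\label{sec:preliminaries}

Norms without a subscript are Euclidean, and \((a)_+=\max\{a,0\}\).
The operator \(A(x,y)=(\partial g(x)+B^\top y,\,-Bx+b+\gamma y)\) is
maximal monotone with full domain, and
\begin{equation}\label{monotone}
\ip{V-V'}{Z-Z'}\ge\gamma\norm{y-y'}^2
\qquad(V\in A(Z),\ V'\in A(Z')).
\end{equation}
Thus \eqref{flow} has a unique Lipschitz solution
\cite[Theorem~3.1]{Brezis}, and \eqref{resolvent} iterates the
nonexpansive map \(J_{sA}=(I+sA)^{-1}\). We transfer discrete estimates
to the flow by the exponential formula \cite[Theorem~I]{CL}:
\begin{equation}\label{exponential}
Z(t)=\lim_{k\to\infty}(J_{(t/k)A})^kZ^0\qquad(t>0).
\end{equation}

The dual problem maximizes \(D(z)=-\ip bz-\gamma\norm z^2/2\) over
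\(\mathcal D=\{z:\norm{B^\top z}_\infty\le\lambda\}\). The equilibrium
set is \(\Omega=\operatorname{argmin}P\times\{y_*\}\ne\varnothing\).
Every minimizer \(x_*\) satisfies
\(y_*=(Bx_*-b)/\gamma\in\mathcal D\) and \(P(x_*)=D(y_*)\)
\cite[Section~2]{Saoud}.

\begin{definition}[Centers]\label{def:center}
A \emph{center} is a pair \((c,z)\in\R^p\times\mathcal D\). With
\(y_c=(Bc-b)/\gamma\), its gap radius \(r\ge0\) and initial distance
\(R\ge0\) are given by
\[
r^2=\frac2\gamma\bigl(P(c)-D(z)\bigr),\qquad
R^2=\norm{x^0-c}^2+\norm{y^0-y_c}^2
+2\bigl(\ip{y^0-y_c}{y_c-z}\bigr)_+ .
\]
\end{definition}

Both numbers are computable from the data. An equilibrium \(Z_*\) is a
center with \(r=0\) and \(R=\norm{Z^0-Z_*}\).

For \(z\in\mathcal D\), put \(h_z(x)=g(x)+\ip{B^\top z}x\ge0\).
Substituting \(b=Bc-\gamma y_c\) into \(D(z)\) gives
\begin{equation}\label{gapidentity}
r^2=\frac2\gamma h_z(c)+\norm{y_c-z}^2 .
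\end{equation}
Applying \eqref{gapidentity} at \(x_*\) and using \(P(x_*)\le P(c)\)
gives the Gap Safe bound
\begin{equation}\label{safe}
\norm{y_*-z}\le r .
\end{equation}
It also gives \(h_{y_*}(x_*)=0\). Since
\(h_{y_*}(x)\ge\eta_i|x_i|\), we have \(x_{*,i}=0\) whenever
\(\eta_i>0\).

The next estimates are standard and also appear in \cite{Saoud}.

\begin{lemma}[Absorption and distance decrease]\label{lem:basic}
Along \eqref{flow},
\(\frac d{dt}|x_i|\le-(\lambda-|B_i^\top y|)\) almost everywhere on
\(\{x_i\ne0\}\). Along \eqref{resolvent}, for \(k\ge1\) and
\(Z_*\in\Omega\),
\begin{gather}
|x_i^k|\le\bigl(|x_i^{k-1}|-s(\lambda-|B_i^\top y^k|)\bigr)_+,
\label{absorb}\\
\norm{Z^k-Z_*}^2+2\eta_is\sum_{j=1}^k|x_i^j|\le\norm{Z^0-Z_*}^2 .
\label{fejer}
\end{gather}
\end{lemma}

\begin{proof}
The first claim is read from \eqref{flow}. The primal update is a soft
threshold, so \(|x_i^k|=(|x_i^{k-1}-sB_i^\top y^k|-s\lambda)_+\), which
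gives \eqref{absorb}. Let \(\xi^k\in\partial g(x^k)\) be the selection
in \eqref{resolvent}. Then
\(\xi^k+B^\top y_*\in\partial h_{y_*}(x^k)\), and
\[
\ip{Z^k-Z_*}{Z^k-Z^{k-1}}
=-s\ip{x^k-x_*}{\xi^k+B^\top y_*}-s\gamma\norm{y^k-y_*}^2
\le-s\,h_{y_*}(x^k).
\]
The left side is at least
\((\norm{Z^k-Z_*}^2-\norm{Z^{k-1}-Z_*}^2)/2\). Summation gives
\eqref{fejer}.
\end{proof}

\begin{remark}[Scaling]\label{rem:scaling}
Replacing \((B,b,\lambda,\gamma,t,s)\) by
\((B/\gamma,b/\gamma,\lambda/\gamma,1,\gamma t,\gamma s)\) preserves
the states, \(\Omega\), \(\mathcal D\), \(y_c\), \(r\), and \(R\). We
may therefore take \(\gamma=1\) in proofs.
\end{remark}

\section{Lyapunov analysis and dual enclosure}\label{sec:lyapunov}

Up to a decaying defect, the dual variable is the residual of an
exponential average of the primal variable. An energy built on this
average needs no cross term involving \(B\). The following scalar
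estimate controls the defect.

\begin{lemma}[Defect sum]\label{lem:scalar}
For \(s>0\), an integer \(k\ge0\), and \(t=ks\), let
\(\Sigma_k=\sum_{j=0}^{k-1}s(js+\frac12)^2(1+s)^{-2j-2}\). Then
\[
\frac32+\Sigma_k\le
\vartheta(t):=\min\Bigl\{\frac94,\ \frac{t+3/2}{1+t/3}\Bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: telescoping.}
Put \(\psi(\tau)=\tau^2/2+\tau+5/8\). For \(\tau\ge0\),
\[
(1+s)^2\psi(\tau)-\psi(\tau+s)
=s(\tau+\tfrac12)^2+s^2(\psi(\tau)-\tfrac12)\ge s(\tau+\tfrac12)^2 .
\]
Take \(\tau=js\), multiply by \((1+s)^{-2j-2}\), and sum. This gives
\(\Sigma_k\le\frac58-\psi(t)(1+s)^{-2k}\le\frac58-\psi(t)e^{-2t}\).
In particular, \(\frac32+\Sigma_k\le\frac{17}8<\frac94\).

\emph{Step 2: the rational bound.}
Since \(\frac{17}8-\frac{t+3/2}{1+t/3}=\frac{15-7t}{8(t+3)}\), it
suffices to show
\[
(15-7t)e^{2t}\le8(t+3)\psi(t)=15+29t+20t^2+4t^3 .
\]
The Taylor coefficients of the left side are \(2^{n-1}(30-7n)/n!\),
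and they are negative for \(n\ge5\). Hence the left side is at most
\(15+23t+16t^2+6t^3+\frac23t^4-\frac23t^5\). The right side exceeds
this polynomial by
\(\frac{2t}3[(t^2-\frac t2-2)^2+\frac34t^2+4t+5]\ge0\).
\end{proof}

\begin{theorem}[Shrinking dual enclosure]\label{thm:enclosure}
Fix any initial state and any center \((c,z)\). Let \((x,y)\) be the
state of \eqref{flow} at time \(t\ge0\), or the iterate \(Z^k\) of
\eqref{resolvent} with \(t=ks\). Then
\begin{equation}\label{master}
\norm{x-c}^2+\bigl(\gamma t+\tfrac32\bigr)\bigl(\norm{y-z}^2-r^2\bigr)
\le\vartheta(\gamma t)R^2 .
\end{equation}
In particular,
\begin{gather}
\norm{y-z}^2\le r^2+\frac{R^2}{1+\gamma t/3},\label{enclosure}\\
\norm{y-z}\ge r\quad\Longrightarrow\quad\norm{x-c}\le\tfrac32R,
\label{alternative}\\
\norm{y-y_*}^2\le\frac{\dist(Z^0,\Omega)^2}{1+\gamma t/3}.
\label{dualrate}
\end{gather}
\end{theorem}

\begin{proof}
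The two bounds in the definition of \(\vartheta\) turn \eqref{master}
into \eqref{enclosure} and \eqref{alternative}. Taking the nearest
equilibrium as center gives \eqref{dualrate}. By \eqref{exponential}
and Remark~\ref{rem:scaling}, it remains to prove \eqref{master} for
the resolvent with \(\gamma=1\).

\emph{Step 1: the averaged variable.}
Put \(u^k=x^k-c\), \(v^k=y^k-y_c\), and
\[
\varphi(u)=g(c+u)-g(c)+\ip{B^\top y_c}u .
\]
The function \(\varphi\) is convex with \(\varphi(0)=0\); it may take
negative values. For some \(q^{k+1}\in\partial\varphi(u^{k+1})\),
\[
u^{k+1}-u^k=-s(q^{k+1}+B^\top v^{k+1}),\qquad
v^{k+1}-v^k=s(Bu^{k+1}-v^{k+1}).
\]
Define \(w^0=0\) and \(w^{k+1}-w^k=s(u^{k+1}-w^{k+1})\). The defect
\(\delta^k=v^k-Bw^k\) satisfies
\(\delta^{k+1}-\delta^k=-s\delta^{k+1}\), so
\(\delta^k=(1+s)^{-k}v^0\). Since \(w^{k+1}=(w^k+su^{k+1})/(1+s)\),
convexity gives
\begin{equation}\label{jensen}
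\varphi(w^{k+1})-\varphi(w^k)\le
s\bigl(\varphi(u^{k+1})-\varphi(w^{k+1})\bigr).
\end{equation}

\emph{Step 2: two decrements.}
Set
\[
G_k=\tfrac12\norm{u^k-w^k}^2+\varphi(w^k)+\tfrac12\norm{v^k}^2,\qquad
K_k=\tfrac12\norm{u^k}^2+\varphi(w^k)+\tfrac12\norm{v^k}^2 .
\]
In this step and the next, symbols without a superscript have index
\(k+1\). Use \eqref{jensen}, the inequality
\(\frac12\norm a^2-\frac12\norm{a'}^2\le\ip a{a-a'}\), and
\(\varphi(u)-\varphi(w)\le\ip q{u-w}\). Then
\begin{align*}
\frac{G_{k+1}-G_k}s
&\le-\ip{u-w}{q+B^\top v+u-w}+\varphi(u)-\varphi(w)+\ip v{Bu-v}\\
&\le-\norm{u-w}^2-\ip v\delta .
\end{align*}
In the same way, \(\varphi(u)\le\ip qu\) gives
\[
\frac{K_{k+1}-K_k}s\le-\varphi(w)-\norm v^2 .
\]

\emph{Step 3: the weighted energy.}
Let \(a_k=ks+\frac12\) and \(\Lambda_k=a_kG_k+K_k\). In the increment
of \(\Lambda_k\), the terms \(\varphi(w)\) cancel:
\begin{align*}
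\Lambda_{k+1}-\Lambda_k
&=sG_{k+1}+a_k(G_{k+1}-G_k)+K_{k+1}-K_k\\
&\le s\bigl[(\tfrac12-a_k)\norm{u-w}^2-\tfrac12\norm v^2
-a_k\ip v\delta\bigr]
\le\tfrac s2a_k^2\norm\delta^2 .
\end{align*}
With \(R_0^2=\norm{u^0}^2+\norm{v^0}^2\), we have
\(2\Lambda_0=\frac32R_0^2\). Summation and Lemma~\ref{lem:scalar} give
\begin{equation}\label{weighted}
\norm{u^k}^2+(t+\tfrac32)\bigl(\norm{v^k}^2+2\varphi(w^k)\bigr)
\le2\Lambda_k\le(\tfrac32+\Sigma_k)R_0^2\le\vartheta(t)R_0^2 .
\end{equation}

\emph{Step 4: dual feasibility.}
Put \(f=y_c-z\) and \(\chi=2(\ip f{v^0})_+\), so that
\(R^2=R_0^2+\chi\). Since \(h_z\ge0\),
\[
\varphi(w^k)=h_z(c+w^k)-h_z(c)+\ip f{Bw^k}
\ge-h_z(c)+\ip f{v^k-\delta^k}.
\]
Now \(v^k+f=y^k-z\), \eqref{gapidentity}, and \((1+s)^k\ge1+t\) yield
\[
\norm{v^k}^2+2\varphi(w^k)\ge\norm{y^k-z}^2-r^2-\frac\chi{1+t}.
\]
Insert this into \eqref{weighted}. Since
\((t+\frac32)/(1+t)\le\vartheta(t)\), we obtain \eqref{master}.
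\end{proof}

\section{Gap-based identification bounds}\label{sec:gap}

The enclosure gives an explicit entry time into any ball slightly
larger than the Gap Safe sphere. The implication \eqref{alternative}
bounds a screened coordinate until that time.

\begin{theorem}[Deadline from the Gap Safe test]\label{thm:certificate}
Let \(Z^0\) be arbitrary. Suppose a center \((c,z)\) and a coordinate
\(i\) satisfy
\begin{equation}\label{test}
|B_i^\top z|+\norm{B_i}r<\lambda .
\end{equation}
Choose any \(\varrho>r\) with
\(\eps_i:=\lambda-|B_i^\top z|-\norm{B_i}\varrho>0\), and put
\begin{equation}\label{deadline}
t_\varrho=\frac3\gamma\Bigl(\frac{R^2}{\varrho^2-r^2}-1\Bigr)_+,
\qquad
T_i=t_\varrho+\frac{|c_i|+\frac32R}{\eps_i}.
\end{equation}
Then \(x_i(t)=0\) for all \(t\ge T_i\). For every \(s>0\),
\(x_i^k=0\) whenever \(ks\ge T_i\). If \(t_\varrho=0\), one may take
\(T_i=|x_i^0|/\eps_i\).
\end{theorem}

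\begin{proof}
\emph{Step 1: a bound on the coordinate.}
We show by induction that \(|x_i^k|\le|c_i|+\frac32R\). This holds for
\(k=0\). If \(\norm{y^k-z}\ge r\), it follows from
\eqref{alternative}. Otherwise \eqref{test} gives
\(|B_i^\top y^k|<\lambda\), and \eqref{absorb} gives
\(|x_i^k|\le|x_i^{k-1}|\).

\emph{Step 2: absorption.}
Let \(k_0=\lfloor t_\varrho/s\rfloor\). For \(k>k_0\),
\eqref{enclosure} gives \(\norm{y^k-z}\le\varrho\), so
\(\lambda-|B_i^\top y^k|\ge\eps_i\). Iterating \eqref{absorb} gives,
for \(ks\ge t_\varrho\),
\[
|x_i^k|\le\bigl(|x_i^{k_0}|-(k-k_0)s\eps_i\bigr)_+
\le\bigl(|x_i^{k_0}|-(ks-t_\varrho)\eps_i\bigr)_+ .
\]
This proves both discrete claims. Since \(T_i\) does not depend on
\(s\), \eqref{exponential} gives the claims for the flow.
\end{proof}

For a set of coordinates, take the largest of the individual
deadlines. We next describe the reach of \eqref{test}.

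\begin{proposition}[Completeness]\label{prop:complete}
A center satisfying \eqref{test} exists if and only if \(\eta_i>0\).
In that case, every center with \(2\norm{B_i}r<\eta_i\) satisfies it.
Moreover, the hypotheses of each of
\cite[Theorems~4.2, 4.8, 5.3 and Proposition~4.3]{Saoud} imply
\eqref{test} with the same \(z\) and with \(c\in\{0,x^0\}\).
\end{proposition}

\begin{proof}
\emph{Step 1: existence.}
By \eqref{safe},
\[
\eta_i-2\norm{B_i}r\le\lambda-|B_i^\top z|-\norm{B_i}r\le\eta_i .
\]
Since equilibria are centers with \(r=0\), the first two claims follow.

\emph{Step 2: comparison.}
The three gap-based results assume \eqref{test} with \(c=x^0\), or a
stronger inequality. The ball certificate assumes
\(|B_i^\top z|+\norm{B_i}R'<\lambda\) for a radius
\(R'\ge\norm{b+\gamma z}/\gamma\). By \eqref{gapidentity}, the last
quantity is the gap radius of \((0,z)\).
\end{proof}

The certificate also tolerates the dual errors considered in
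\cite[Theorem~4.7]{Saoud}.

\begin{corollary}[Inexact dual solves]\label{cor:inexact}
Let \(\widehat Z^0=Z^0\) and
\(\widehat Z^{k+1}=J_{sA}(\widehat Z^k+(0,\omega^{k+1}))\), where
\(\sum_k\norm{\omega^k}\le E_{\rm err}\). In
Theorem~\ref{thm:certificate}, suppose that
\(\widehat\eps_i:=\eps_i-\norm{B_i}E_{\rm err}>0\). Then
\(\widehat x_i^k=0\) whenever
\(ks\ge t_\varrho+(|c_i|+\frac32R+E_{\rm err})/\widehat\eps_i\).
\end{corollary}

\begin{proof}
Nonexpansiveness gives \(\norm{\widehat Z^k-Z^k}\le E_{\rm err}\), and
\eqref{absorb} holds for \(\widehat Z^k\). If \(\norm{y^k-z}\ge r\),
then \(|\widehat x_i^k|\le|c_i|+\frac32R+E_{\rm err}\). If
\(\norm{y^k-z}\le\varrho\), then
\(\lambda-|B_i^\top\widehat y^k|\ge\widehat\eps_i\). Both steps of the
proof of Theorem~\ref{thm:certificate} now apply.
\end{proof}

\begin{remark}[Examples and scope]\label{rem:examples}
Take \(B=(1,1,\frac12)\), \(b=3\), \(\lambda=\gamma=1\), and \(i=3\).
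Then \(y_*=-1\) and \(\min P=5/2\). None of the four results listed in
Proposition~\ref{prop:complete} applies at any state. The ball test
fails because \(|B_3^\top b|>\gamma\lambda\). The rank condition fails
because \(B_1=B_2\) and \(\eta_1=\eta_2=0\). The distance bound in
\cite[Proposition~4.3]{Saoud} is at least \(5/2\), so its margin is
negative. In contrast, the nonoptimal center \(c=(\frac32,0,0)\),
\(z=-1\) has \(r=\frac12\) and satisfies \eqref{test}. It gives a
deadline from every initial state.

When an invariant ball is available, its deadline can be the shorter
one. For the data of \cite[Proposition~5.10]{Saoud}, the choice
\(c=0\), \(z=(-0.7,0)\), \(\varrho=0.42\) gives \(r=0.4\),
\(R^2=0.1601\), and \(T_2<57\). With the same \(z\), the eventual
deadline reported there exceeds \(3445\), while the ball gives
\(1/4\).
\end{remark}

\section{The worst-case identification time}\label{sec:worst}

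Fix \(d,\eta,M,\gamma>0\). We consider all dimensions, data
\(B,b,\lambda\), initial states, and coordinates with
\begin{equation}\label{class}
\dist(Z^0,\Omega)\le d,\qquad\eta_i\ge\eta,\qquad\norm{B_i}\le M .
\end{equation}
Let \(\mathcal T\) be the supremum over this class of the least
deadline for \eqref{flow}, and put \(\kappa=Md/\eta\). The upper bound
uses the fact that a nonzero inactive coordinate dissipates energy.

\begin{theorem}[Universal deadline]\label{thm:universal}
Under \eqref{class}, let
\[
T=\frac{\pi d}\eta+\frac4\gamma(\kappa^2-1)_+ .
\]
Then \(x_i(t)=0\) for all \(t\ge T\). For every \(s>0\), \(x_i^k=0\)
for all \(k\ge1+T/s\).
\end{theorem}

\begin{proof}
If \(\kappa<1\), increase \(M\) to \(\eta/d\); this does not change
\(T\). Assume therefore that \(\kappa\ge1\). Put
\[
t_1=\frac{4(\kappa^2-1)}\gamma,\quad k_0=\lfloor t_1/s\rfloor,\quad
\mu=\frac\eta{2d},\quad a_k=|x_i^k|,\quad S_k=s\sum_{j=1}^ka_j .
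\]

\emph{Step 1: an oscillator inequality.}
For \(k>k_0\), \eqref{dualrate} and \eqref{fejer} give
\[
(4\kappa^2-1)\norm{y^k-y_*}^2\le3d^2,\qquad
\norm{y^k-y_*}^2\le d^2-2\eta S_k .
\]
Adding them and taking square roots, we obtain
\[
M\norm{y^k-y_*}\le\eta\sqrt{1-\frac{\eta S_k}{2d^2}}\le\eta-\mu^2S_k .
\]
Hence \eqref{absorb} gives \(a_k\le(a_{k-1}-s\mu^2S_k)_+\) for
\(k>k_0\).

\emph{Step 2: rotation.}
Suppose \(a_{k_0+n}>0\) for some \(n\ge1\). Then
\(a_{k-1}\ge a_k+s\mu^2S_k>0\) for \(k_0<k\le k_0+n\). The complex
numbers \(\zeta_k=a_k+\mathrm i\mu S_k\), \(k_0\le k\le k_0+n\), have
arguments in \([0,\pi/2)\), and
\[
(1-\mathrm is\mu)\zeta_k=a_k+s\mu^2S_k+\mathrm i\mu S_{k-1}.
\]
The right side has the same imaginary part as \(\zeta_{k-1}\) and a
positive real part that is no larger. Thus
\(\arg\zeta_{k-1}\le\arg\zeta_k-\arctan(s\mu)\), and
\(n\arctan(s\mu)<\pi/2\).

\emph{Step 3: the deadline.}
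The function \(\arctan\sigma-\sigma/(1+2\sigma/\pi)\) vanishes at
\(0\) and at \(+\infty\), and its derivative changes sign once, from
positive to negative. It is therefore nonnegative. Step~2 now gives
\(n<1+\pi/(2s\mu)\), so \(k_0+n<1+T/s\). This proves the discrete
claim. By \eqref{exponential}, \(x_i(t)=0\) for \(t>T\), and
continuity covers \(t=T\).
\end{proof}

The unknown margin can be estimated from the trajectory itself,
without a duality gap.

\begin{corollary}[Observable margin]\label{cor:observable}
Let \(d\ge\dist(Z^0,\Omega)\); for example,
\(d^2=(\norm{x^0}+P(0)/\lambda)^2+(\norm{y^0}+\norm b/\gamma)^2\).
Then
\[
\widehat\eta_i(t)=\lambda-|B_i^\top y(t)|
-\frac{\norm{B_i}\,d}{\sqrt{1+\gamma t/3}}
\]
never exceeds \(\eta_i\), so any positive value may serve as \(\eta\)
in Theorem~\ref{thm:universal}. If \(\eta_i>0\), then
\(\widehat\eta_i(t)\ge\eta_i/2\) for all
\(t\ge48\norm{B_i}^2d^2/(\gamma\eta_i^2)\). The same holds for \(y^k\)
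with \(t=ks\).
\end{corollary}

\begin{proof}
The stated \(d\) is admissible because
\(\lambda\norm{x_*}_1+\gamma\norm{y_*}^2/2=P(x_*)\le P(0)\).
By \eqref{dualrate},
\(0\le\eta_i-\widehat\eta_i(t)\le2\norm{B_i}d/\sqrt{1+\gamma t/3}\).
\end{proof}

For the lower bound, two active coordinates drift slowly while the
dual variable stays fixed.

\begin{proposition}[A slow three-feature instance]\label{prop:lower}
For all \(M,\eta,\gamma,T>0\), there is an instance with \(m=2\),
\(p=3\), \(\norm{B_1}=M\), \(\eta_1=\eta\), and
\[
\dist(Z^0,\Omega)^2\le\frac{\eta^2}{M^2}(1+4\gamma T),
\]
such that \(x_1(t)>0\) for \(0\le t<T\). For every \(s>0\), the same
instance has \(x_1^k>0\) whenever \(ks<T\).
\end{proposition}

\begin{proof}
\emph{Step 1: the data.}
Put \(\lambda=\eta\), \(\beta=\sqrt{\gamma/(2T)}\),
\(\sigma=\gamma/(M^2T)\), and \(\nu=\eta/(M(1+\sigma))\). Choose
\(\zeta>0\) and \(\ell>2\beta\nu T\), and set
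\[
B=\begin{pmatrix}M&\beta&\beta\\0&\zeta&-\zeta\end{pmatrix},\quad
x_*=(0,\ell,-\ell),\quad y_*=(0,-\eta/\zeta),\quad
b=Bx_*-\gamma y_* .
\]
Then \(-B^\top y_*=(0,\eta,-\eta)\in\partial g(x_*)\). Hence
\(Z_*=(x_*,y_*)\in\Omega\) and \(\eta_1=\eta\).

\emph{Step 2: an affine trajectory.}
For \(0\le t\le T\), define
\[
x(t)=x_*+\nu\Bigl(\frac\gamma M\Bigl(1-\frac tT\Bigr),\,
-\beta(2T-t),\,-\beta(2T-t)\Bigr),\qquad y(t)=y_*-(\nu,0).
\]
For \(t<T\), the signs of \(x(t)\) are \((+,+,-)\). Since
\(\eta-M\nu=\sigma M\nu=\gamma\nu/(MT)\),
\[
-(\eta,\eta,-\eta)-B^\top y(t)=(M\nu-\eta,\beta\nu,\beta\nu)=\dot x(t).
\]
Also \(B(x(t)-x_*)=(-\gamma\nu,0)=\gamma(y(t)-y_*)\), which is the
dual equation. Thus \(Z(t)\) solves \eqref{flow}. Its velocity is
constant, so \(Z^k=Z(ks)\) solves \eqref{resolvent} while \(ks<T\).

\emph{Step 3: the initial distance.}
We have
\[
\norm{Z^0-Z_*}^2=\nu^2\Bigl(1+\frac{\gamma^2}{M^2}+4\gamma T\Bigr)
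=\frac{\eta^2}{M^2}\,\frac{1+(4+\sigma)\gamma T}{(1+\sigma)^2}
\le\frac{\eta^2}{M^2}(1+4\gamma T).\qedhere
\]
\end{proof}

When \(\beta<M\), the choice \(\zeta^2=M^2-\beta^2\) gives all three
columns the same norm.

\begin{theorem}[Worst-case identification time]\label{thm:worst}
For all \(d,\eta,M,\gamma>0\),
\[
\max\Bigl\{\frac d\eta,\ \frac{(\kappa^2-1)_+}{4\gamma}\Bigr\}
\le\mathcal T\le\frac{\pi d}\eta+\frac{4(\kappa^2-1)_+}\gamma .
\]
The ratio of the two bounds is at most \(16+\pi<20\).
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:universal}. For \(m=p=1\),
\(B=b=0\), \(\lambda=\eta\), and \(Z^0=(d,0)\), we have
\(x(t)=(d-\eta t)_+\). Hence \(\mathcal T\ge d/\eta\). If
\(\kappa>1\), apply Proposition~\ref{prop:lower} with
\(T=(\kappa^2-1)/(4\gamma)\).
\end{proof}

\section{The leading constant}\label{sec:constant}

For large \(\kappa\), the lower bound in Theorem~\ref{thm:worst} is
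nearly exact. To show this, we also compare the flow with its own time
shifts.

\begin{theorem}[Refined dual decay]\label{thm:refined}
There is an absolute constant \(C\) such that every solution of
\eqref{flow} satisfies
\[
\norm{y(t)-y_*}^2\le
\Bigl(2-\sqrt3+\frac C{\sqrt{\gamma t}}\Bigr)
\frac{\dist(Z^0,\Omega)^2}{\gamma t}\qquad(\gamma t\ge1).
\]
\end{theorem}

\begin{proof}
Take \(\gamma=1\), and let \(Z_*\) be the equilibrium nearest to
\(Z^0\). We may assume \(Z^0\ne Z_*\). After dividing
\(x,y,b,\lambda\) by a common factor, \(\norm{Z^0-Z_*}=1\). All
implied constants below are absolute, and differential inequalities
hold for almost every \(t>0\).

Put \(W=(u,v)=Z-Z_*\) for \(t\ge0\) and \(W=0\) for \(t<0\). Let
\(\varphi(u)=h_{y_*}(x_*+u)\ge0\), \(E=\norm W^2/2\), and
\(Q=\norm v^2\). Then \(\dot u=-q-B^\top v\) with
\(q\in\partial\varphi(u)\), and \(\dot v=Bu-v\). Hence
\begin{equation}\label{energy}
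\dot E\le-\varphi(u)-Q,\qquad\norm W\le1 .
\end{equation}

\emph{Step 1: averages.}
For a bounded function \(f\) that vanishes at negative times, define
\[
\bar f(t)=\int_0^\infty e^{-\sigma}f(t-\sigma)\,d\sigma,\qquad
\tilde f(t)=\int_0^\infty\frac{1+\sigma}2e^{-\sigma}f(t-\sigma)\,d\sigma .
\]
Both kernels are probability densities. Differentiation gives
\begin{equation}\label{averages}
\bar f'=f-\bar f,\qquad
\tilde f'=\frac12\int_0^\infty\sigma e^{-\sigma}
\bigl(f(t)-f(t-\sigma)\bigr)d\sigma,\qquad
\bigl(\tfrac12\bar f+\tilde f\bigr)'=f-\tilde f .
\end{equation}
Let \(H=\overline{\varphi(u)}\). Jensen's inequality gives
\(H\ge\varphi(\bar u)\) and \(\tilde Q\ge\norm{\tilde v}^2\). Put
\[
X(t)=\frac12\int_0^\infty e^{-\sigma}\norm{u(t)-u(t-\sigma)}^2d\sigma
=\tfrac12\norm u^2-\ip u{\bar u}+\tfrac12\overline{\norm u^2}.
\]
Define \(Y\) in the same way from \(v\), and set \(N=X+Y\) and
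\(F=X+H+Q/2\). These functions are nonnegative and locally Lipschitz
on \([0,\infty)\). The Cauchy--Schwarz inequality for the measure
\(e^{-\sigma}d\sigma\) gives
\begin{equation}\label{cs}
\norm{\tilde v'}^2\le Y,\qquad\norm{\tilde W'}^2\le N,\qquad
\norm{v-\tilde v}^2\le\tfrac52Y .
\end{equation}

\emph{Step 2: three differential inequalities.}
We claim that
\begin{equation}\label{three}
\dot E+\dot H\le-H-Q,\qquad
\dot F\le-X+e^{-t},\qquad
\dot N\le-2Y+2e^{-t}.
\end{equation}
The first follows from \eqref{energy} and \(\dot H=\varphi(u)-H\).

For the second, \(\dot X=\ip{u-\bar u}{\dot u}-X\) and
\(v-B\bar u=e^{-t}v(0)\). Hence
\[
\dot F=-X+\bigl[\varphi(u)-\ip q{u-\bar u}-H\bigr]-e^{-t}\ip v{v(0)} .
\]
The bracket is at most \(\varphi(\bar u)-H\le0\).

For the third, fix \(\sigma>0\). By \eqref{monotone}, the function
\(t\mapsto\frac12\norm{W(t)-W(t-\sigma)}^2\) has derivative at most
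\(-\norm{v(t)-v(t-\sigma)}^2\) on \((0,\sigma)\) and on
\((\sigma,\infty)\). Its jump at \(t=\sigma\) is at most \(2\).
Integrate over \([t_1,t_2]\), and then against
\(e^{-\sigma}d\sigma\). This gives
\(N(t_2)-N(t_1)\le\int_{t_1}^{t_2}(-2Y+2e^{-t})\,dt\).

\emph{Step 3: preliminary decay.}
For \(t\ge t_0\ge0\), write \(\tau=t-t_0\) and
\[
\Psi=E+H+(\tau+2)F+\tfrac12(\tau+1)^2N .
\]
When \eqref{three} is inserted in \(\dot\Psi\), the terms in \(H\) and
\(X\) cancel:
\begin{equation}\label{psi}
\dot\Psi\le-\tfrac12Q-\tau(\tau+1)Y+(\tau^2+3\tau+3)e^{-t}.
\end{equation}
The last term has integral \(8e^{-t_0}\) over \([t_0,\infty)\). For
\(t_0=0\), we have \(\Psi(0)=7/4\), so \(\Psi\le10\). Therefore
\begin{equation}\label{crude}
F,\ H,\ Q=O\bigl((1+t)^{-1}\bigr),\qquad N=O\bigl((1+t)^{-2}\bigr).
\end{equation}
Since \(1+t\le(1+\sigma)(1+t-\sigma)\) for \(0\le\sigma\le t\), also
\(\bar Q,\tilde Q=O((1+t)^{-1})\).

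\emph{Step 4: a Hardy-type correction.}
Let \(\alpha=(\sqrt3-1)/2\), so that \(\alpha+\alpha^2=1/2\).
By \eqref{cs},
\[
\frac d{dt}\bigl(\alpha\tau\norm{\tilde v}^2\bigr)
\le(\alpha+\alpha^2)\norm{\tilde v}^2+\tau^2\norm{\tilde v'}^2
\le\tfrac12\tilde Q+\tau^2Y .
\]
Combine this with \eqref{psi} and the last identity in
\eqref{averages}. The derivative of
\(\Psi+\alpha\tau\norm{\tilde v}^2+\frac14\bar Q+\frac12\tilde Q\) is
then at most \((\tau^2+3\tau+3)e^{-t}\). Integrate from \(t_0\ge1\),
and use \(E(t_0)\le1/2\) and Step~3 at \(t_0\). We obtain
\begin{equation}\label{almost}
E+\tfrac12\tau^2N+\tfrac12\tau Q+\alpha\tau\norm{\tilde v}^2
\le\tfrac12+O(1/t_0)\qquad(t\ge t_0).
\end{equation}

\emph{Step 5: the terminal energy.}
Let \(t\ge1\). Differentiating the convolution and using
\eqref{energy} gives \(\tilde E'\le\frac{1+t}4e^{-t}-\tilde Q\). On
the other hand, put \(\Delta_\sigma=W(t-\sigma)-W(t)\). Then
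\(E(t-\sigma)-E(t)=\ip W{\Delta_\sigma}+\frac12\norm{\Delta_\sigma}^2\),
so \eqref{averages} gives
\[
-\tilde E'=-\ip W{\tilde W'}
+\frac14\int_0^\infty\sigma e^{-\sigma}\norm{\Delta_\sigma}^2d\sigma .
\]
Since \(\norm{\Delta_\sigma}^2\le\sqrt2\norm{\Delta_\sigma}^{3/2}\),
H\"older's inequality bounds the integral by
\(\sqrt2\,24^{1/4}(2N)^{3/4}=O(t^{-3/2})\). Thus
\[
\norm{\tilde v}^2\le\tilde Q\le\norm W\sqrt N+O(t^{-3/2}).
\]
By \eqref{cs} and \eqref{crude},
\(\norm{\tilde v}^2=Q+O(t^{-3/2})\). Consequently,
\[
E+\tfrac12\tau^2N\ge\tau\norm W\sqrt N\ge\tau Q-O(t^{-1/2}).
\]

\emph{Step 6: conclusion.}
Take \(t_0=\sqrt t\) in \eqref{almost}. Step~5 gives
\((\frac32+\alpha)\tau Q\le\frac12+O(t^{-1/2})\), and \eqref{crude}
gives \(tQ=\tau Q+O(t^{-1/2})\). Since \(1/(3+2\alpha)=2-\sqrt3\), the
result follows.
\end{proof}

\begin{corollary}[Leading constant]\label{cor:constant}
For fixed \(M,\gamma>0\), as \(\kappa=Md/\eta\to\infty\),
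\[
\frac14\le\liminf\frac{\gamma\mathcal T}{\kappa^2}
\le\limsup\frac{\gamma\mathcal T}{\kappa^2}\le2-\sqrt3 .
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:worst}. Fix
\(\theta\in(0,1)\) and \(C'>(2-\sqrt3)/(1-\theta)^2\). For all large
\(\kappa\), Theorem~\ref{thm:refined} gives
\(M\norm{y(t)-y_*}\le(1-\theta)\eta\) for \(t\ge C'\kappa^2/\gamma\),
uniformly over \eqref{class}. The distance to the nearest equilibrium
does not increase and \(x_{*,i}=0\), so \(|x_i(t)|\le d\).
Lemma~\ref{lem:basic} now gives
\[
\mathcal T\le\frac{C'\kappa^2}\gamma+\frac d{\theta\eta}
=\frac{C'\kappa^2}\gamma+\frac\kappa{\theta M}.
\]
Thus the upper limit is at most \(C'\), which can be taken arbitrarily
close to \(2-\sqrt3\).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the LASSO saddle flow and its exact resolvent, a successful Gap
Safe test gives a computable deadline from every initial state.
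Neither an invariant ball nor a rank condition is needed, and every
coordinate with a strict margin can be certified. Up to an absolute
factor, the worst-case identification time is
\(d/\eta+(\kappa^2-1)_+/\gamma\).

This sharpness is a worst-case statement. On a given instance, an
invariant ball or a good singular-value bound may give an earlier
deadline. The constant \(2-\sqrt3\) is proved for the flow only, and
the exact leading constant in \([1/4,\,2-\sqrt3]\) remains open.

\begin{thebibliography}{99}

\bibitem{ABN}
H. Attouch, R. I. Bo\c t, and D.-K. Nguyen,
Fast convex optimization via time scale and averaging of the steepest
descent, arXiv:2208.08260.

\bibitem{Brezis}
H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert}, North-Holland, Amsterdam,
1973.

\bibitem{CL}
M. G. Crandall and T. M. Liggett,
Generation of semi-groups of nonlinear transformations on general
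Banach spaces, Amer. J. Math. 93 (1971), 265--298.

\bibitem{Dafermos}
C. M. Dafermos, Asymptotic stability in viscoelasticity,
Arch. Rational Mech. Anal. 37 (1970), 297--308.

\bibitem{DavisYin}
D. Davis and W. Yin, Faster convergence rates of relaxed
Peaceman--Rachford and ADMM under regularity assumptions,
arXiv:1407.5210.

\bibitem{Diaz}
M. D\'iaz, P. Izquierdo Lehmann, H. Lu, and J. Yang,
Active set identification and rapid convergence for degenerate
primal-dual problems, arXiv:2602.10436.

\bibitem{LanZhou}
G. Lan and Y. Zhou, An optimal randomized incremental gradient method,
Math. Program. 171 (2018), 167--215.

\bibitem{Liang}
J. Liang, J. Fadili, and G. Peyr\'e, Activity identification and local
linear convergence of forward--backward-type methods, arXiv:1503.03703.

\bibitem{Ndiaye}
E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon,
Gap Safe screening rules for sparsity enforcing penalties,
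J. Mach. Learn. Res. 18 (2017), no.~128, 1--33.

\bibitem{NFS}
E. Ndiaye, O. Fercoq, and J. Salmon, Screening rules and its
complexity for active set identification, arXiv:2009.02709.

\bibitem{Nutini}
J. Nutini, M. Schmidt, and W. Hare, ``Active-set complexity'' of
proximal gradient: How long does it take to find the sparsity
pattern?, arXiv:1712.03577.

\bibitem{Saoud}
H. Saoud, Explicit criteria for finite-time identification in sparse
primal--dual dynamics, arXiv:2610.24163.

\bibitem{Sun}
Y. Sun, H. Jeong, J. Nutini, and M. Schmidt, Are we there yet?
Manifold identification of gradient-related proximal methods,
Proc. Mach. Learn. Res. 89 (2019), 1110--1119.

\bibitem{Tibshirani}
R. Tibshirani, Regression shrinkage and selection via the Lasso,
J. R. Statist. Soc. Ser. B 58 (1996), 267--288.

\end{thebibliography}

\end{document}
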